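# Feasibility of gas bookings with active elements on and off cycles: characterizations, algorithms, and hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A booking in the European entry-exit gas market is feasible if every balanced load within the booked capacities can be transported. For stationary Weymouth flows and linearly modeled compressors and control valves, Plein, Thürauf, Labbé, and Schmidt characterized feasible bookings by mixed-integer nonlinear problems, assuming that no active element lies on a cycle. We improve their theorem in two ways. First, we give a characterization for all networks. It is a single-level problem of polynomial size whenever the blocks that contain active elements have bounded total cycle rank. The earlier theorem is the case of rank zero. Second, under the earlier assumption, we replace the mixed-integer problems by longest-path problems. If the cycle rank of the network is also bounded, this decides feasibility in polynomial time for any number of active elements. We then establish limits for both results. With active elements allowed on cycles, the problem is coNP-hard for networks with one cycle. It is $\Pi_2^p$-hard for cactus networks and for networks with a single active element, and it is $\forall\exists\mathbb R$-complete in general.

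**Keywords** Gas networks · Bookings · Active elements · Single-level reformulations · Computational complexity

**Mathematics Subject Classification** 90B10 · 90C35 · 90C60 · 68Q17

## 1 Introduction

Traders in the European gas market do not reserve transport routes. They book capacities at entries and exits and later nominate any balanced load within these capacities. Before accepting a booking, the transmission system operator (TSO) thus has to verify that infinitely many nominations can be transported. The TSO may set its compressors and control valves, the so-called active elements, differently for each of them.

Most of the literature treats passive networks. Labbé et al. (2020) characterize feasible bookings by one nonlinear problem per pair of nodes, and Thürauf et al. (2024) extend this approach to more general sets of loads. Polynomial-time algorithms are known for passive trees (Robinius et al. 2019; Labbé et al. 2020) and for a single passive cycle (Labbé et al. 2021). The general passive problem is coNP-hard (Thürauf 2022).

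The work closest to ours is Plein et al. (2022). These authors model active networks by a bilevel problem and reduce it to polynomially many mixed-integer nonlinear problems (MINLPs). Like Aßmann et al. (2019), they require that no active element lies on a cycle. They leave two tasks open: to treat arbitrarily located active elements, and to find algorithms for their subproblems.

We address both tasks in their model. The relevant parameter is the *active cycle rank* $\rho$, the number of independent cycles in the blocks that contain an active element. Their assumption is $\rho=0$. Table 1 lists our results. Numbers are encoded in binary throughout, and we make no claim about strong hardness.

**Table 1** Deciding the feasibility of a booking

| Networks | Result | Theorem |
|---|---|---|
| $\rho$ bounded | single-level reformulation of polynomial size | 4.3 |
| $\rho=0$ | longest-path formula without binary variables | 5.2 |
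| $\rho=0$, cycle rank bounded | polynomial time | 5.4 |
| exactly one cycle | coNP-hard | 6.1 |
| cactus | $\Pi_2^p$-hard | 6.2 |
| arbitrary | $\forall\exists\mathbb R$-complete | 6.3 |
| one active element | $\Pi_2^p$-hard | 6.6 |

Section 2 fixes the model, and Sect. 3 explains why the known characterization fails on cycles. The general characterization follows in Sect. 4 and the algorithms in Sect. 5. Section 6 contains the hardness results, and Sect. 7 collects open questions.

## 2 Problem description

We use the model of Plein et al. (2022), written with signed loads. A network is a weakly connected directed graph $G=(V,A)$ without loops. Its arcs are pipes $A_{\rm pipe}$, compressors $A_{\rm cm}$, and control valves $A_{\rm cv}$. The last two types form the set $A_{\rm act}$ of active elements. All data are rational. We write $f(x):=x|x|$ and $\psi:=f^{-1}$.

**Definition 2.1** A *booking* $b$ assigns a capacity $b_u^+\ge0$ to each entry and a capacity $b_u^-\ge0$ to each exit. All other values $b_u^\pm$ are zero. Its set of *nominations* is
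$$N(b):=\Big\{\ell\in\mathbb R^V:\ \sum_{u\in V}\ell_u=0,\ -b^-\le\ell\le b^+\Big\}.$$

A pipe has a coefficient $\Lambda_a>0$. An active element has a range $\Delta_a^+\ge0$ and a threshold $m_a\ge0$. Let $\chi_a(x)=1$ if $x>m_a$ and $\chi_a(x)=0$ otherwise.

**Definition 2.2** A nomination $\ell$ is *feasible* if there are flows $q$, potentials $\pi$, and controls $\Delta$ with
$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=\ell_u,\qquad u\in V,\tag{1a}$$
$$\pi_u-\pi_v=\Lambda_af(q_a),\qquad a=(u,v)\in A_{\rm pipe},\tag{1b}$$
$$\pi_u-\pi_v=\begin{cases}-\Delta_a,&a=(u,v)\in A_{\rm cm},\\ \Delta_a,&a=(u,v)\in A_{\rm cv},\end{cases}\tag{1c}$$
$$0\le\Delta_a\le\Delta_a^+\chi_a(q_a),\qquad a\in A_{\rm act},\tag{1d}$$
$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1e}$$
The booking $b$ is *feasible* if every $\ell\in N(b)$ is feasible.

Adding one constant to all potential bounds does not affect feasibility, so our examples may use negative bounds. They may also use parallel or antiparallel arcs, which can be removed by subdividing a pipe.

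In a connected passive network, (1a) and (1b) have a solution for every balanced $\ell$. The flows are unique, and the potentials are unique up to a constant (Maugis 1977; Collins et al. 1978). We also need a known comparison principle; see, e.g., Vuffray et al. (2015).

**Lemma 2.3** *Let $\pi,\pi'$ be potentials of a connected passive network for balanced loads $\ell,\ell'$. If $\pi_t=\pi'_t$ and $\ell_u\le\ell'_u$ for all $u\ne t$, then $\pi\le\pi'$.*

**Proof** Suppose that $S=\{u:\pi_u>\pi'_u\}$ is nonempty. Every pipe between $S$ and its complement carries strictly more flow out of $S$ under $\pi$ than under $\pi'$. Hence $\sum_{u\in S}\ell_u>\sum_{u\in S}\ell'_u$, which contradicts $t\notin S$. □

The *cycle rank* of a connected graph is $|A|-|V|+1$. Two distinct arcs belong to the same *block* if they lie on a common undirected cycle. A block with only one arc is a *bridge*.

**Definition 2.4** A block is *active* if it contains an active element and *passive* otherwise. The *active cycle rank* $\rho$ is the sum of the cycle ranks of the active blocks.

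**Definition 2.5** A class of networks has a *single-level reformulation* if, given such a network and a booking, one can compute in polynomial time a Boolean combination of polynomial equations and inequalities that has a real solution if and only if the booking is infeasible.

This notion covers every characterization by upper bounds on polynomially many maximization problems of polynomial size with polynomial constraints, absolute values, and binary variables. It says that booking feasibility belongs to the class $\forall\mathbb R$. We refer to Schaefer and Štefankovič (2024) for this class and for the next level $\forall\exists\mathbb R$.

## 3 Why active elements on cycles are difficult

We first recall the result to be improved. Let $\rho=0$. For nodes $w_1,w_2$, let $A(w_1,w_2)$ consist of the compressors that a $w_1$–$w_2$ path traverses forward and the control valves that it traverses backward. Define
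$$\phi_{w_1w_2}(b):=\max\Big\{\pi_{w_1}-\pi_{w_2}-\sum_{a\in A(w_1,w_2)}\Delta_a^+\chi_a(q_a)\Big\},\tag{2}$$
subject to $\ell\in N(b)$, (1a), (1b), and $\pi_u=\pi_v$ for $(u,v)\in A_{\rm act}$.

**Theorem 3.1** (Theorem 6.4 in Plein et al. 2022) *If $\rho=0$, then $b$ is feasible if and only if $\phi_{w_1w_2}(b)\le\pi_{w_1}^+-\pi_{w_2}^-$ for all $w_1,w_2\in V$.*

Thus, it suffices that the TSO can satisfy each pair of nodes separately. The following gadget shows that this fails for $\rho=1$.

For $0<\gamma<\gamma'$, a *$(\gamma,\gamma')$-switch* from $u$ to $v$ consists of a compressor $(u,v)$ with threshold $1$ and range $\gamma'$ and a pipe $(v,u)$ with coefficient $\gamma$. If no net flow passes through the switch, both arcs carry the same flow $q$, and $\Delta=\gamma f(q)$. A positive $\Delta$ requires $q>1$. The attainable differences $\pi_v-\pi_u$ therefore form the set
$$\{0\}\cup(\gamma,\gamma'].\tag{3}$$

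Now join an entry $s$ to an exit $v$, both with capacity $1$, by a pipe with coefficient $2$. Attach a $(3/2,2)$-switch from $v$ to an inner node $t$. Fix $\pi_s=0$, require $|\pi_t|\le1/2$, and give $v$ wide bounds. For every nomination, $\Delta=0$ meets the upper bound at $t$, and $\Delta=2$ meets the lower bound. However, if the drop on $(s,v)$ is $1$, then $\pi_t\in\{-1\}\cup(1/2,1]$. So the booking is infeasible.

## 4 A characterization for arbitrary networks

We first describe the choices of the TSO by $\rho$ cycle flows. We then show that a short list of candidates for these flows suffices.

### 4.1 Eliminating potentials and controls

Consider the upper-level system
$$\ell\in N(b),\qquad\text{(1a)},\qquad\text{(1b) for all arcs in passive blocks}.\tag{UL}$$
Let $G^\circ$ consist of all active blocks and a spanning tree of every passive block. It is a connected spanning subgraph of cycle rank $\rho$. Fix a spanning tree of $G^\circ$, and let the columns of $C\in\{0,\pm1\}^{A\times\rho}$ be the fundamental cycles of $G^\circ$. Such cycle coordinates are standard for passive networks; see Gotzes et al. (2016).

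For each arc and each direction of traversal, we define the least possible potential drop at arc flow $x$:

| | pipe | compressor | control valve |
|---|---|---|---|
| forward, $g_a^\to(x)$ | $\Lambda_af(x)$ | $-\Delta_a^+\chi_a(x)$ | $0$ |
| backward, $g_a^\leftarrow(x)$ | $-\Lambda_af(x)$ | $0$ | $-\Delta_a^+\chi_a(x)$ |

Let $\mathcal W$ be the set of simple undirected paths and cycles of $G^\circ$, each with a direction of traversal. Single nodes count as paths. For a cycle $W$, let $h_W(q)$ be the sum of the least drops along $W$. For a path $W$ from $w_1$ to $w_2$, let $h_W(q)$ be this sum minus $\pi_{w_1}^+-\pi_{w_2}^-$.

An undirected cycle, or a path with given ends, is determined by its non-tree arcs. Hence $|\mathcal W|\le2^\rho(|V|^2+2)$.

**Lemma 4.1** *Every $\ell\in N(b)$ extends to a solution $(\ell,q,\pi)$ of (UL). For any such solution, $\ell$ is feasible if and only if some $z\in\mathbb R^\rho$ satisfies*
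$$h_W(q+Cz)\le0\qquad\text{for all }W\in\mathcal W.\tag{4}$$

**Proof** Let $u$ be a node of a block $B$. By (1a), the net flow from $u$ into $B$ equals the total load of the component that contains $u$ after the arcs of $B$ are deleted. Take any solution of (1a). In each passive block, replace it by the unique solution of (1b) with the same net flows. Since the blocks are arranged in a tree, their potentials can be shifted to agree at common nodes. This solves (UL).

The same argument shows that $\ell$ determines the flows in all passive blocks. Two solutions of (UL) with the same $\ell$ thus differ in their flows by a circulation in the active blocks, which has the form $Cz$.

For $a=(u,v)$ and a given flow $q'$, Constraints (1b)–(1d) amount to
$$\pi'_u-\pi'_v\ge g_a^\to(q'_a),\qquad\pi'_v-\pi'_u\ge g_a^\leftarrow(q'_a).\tag{5}$$
If $\ell$ is feasible with flow $q'$, then $q'=q+Cz$ for some $z$. Summing (5) along $W$ and using (1e) gives (4).

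Conversely, assume (4) and put $q'=q+Cz$. Inequalities (5) on $G^\circ$ and the bounds (1e) are difference constraints on $V$ and one extra reference node. Such a system is solvable if the right-hand sides have a nonpositive sum along every simple directed cycle of its constraint graph. These cycles correspond to the members of $\mathcal W$ and to traversing one arc in both directions. The first kind is covered by (4) and the second by $g_a^\to+g_a^\leftarrow\le0$. Hence a solution $\pi'$ exists.

On a passive block, we have $q'=q$, and $\pi'$ satisfies (1b) on a spanning tree. So $\pi'-\pi$ is constant on this block, and (1b) also holds on its remaining arcs. □

### 4.2 Eliminating the cycle flows

Let $\rho\ge1$. Let $Q$ be the space of real polynomials of degree at most two in $\rho$ variables, and put $D:=2\dim Q=(\rho+1)(\rho+2)$. The next lemma adapts the sample-point technique of real algebraic geometry; see Basu et al. (2006) and the local quantifier elimination of Basu (1999).

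**Lemma 4.2** *There are finitely many semialgebraic maps $\theta_1,\dots,\theta_K:Q^D\to\mathbb R^\rho$, defined over $\mathbb Q$ and depending only on $\rho$, with the following property. For every nonempty finite family $(p_i)_{i\in I}$ in $Q$ and every $z\in\mathbb R^\rho$, there is a point $\theta_k(p_{i_1},\dots,p_{i_D})$ at which all $p_i$ have the same signs as at $z$.*

**Proof** With an additional variable $t$, call $0$, $p$, $t^2p-1$, and $-t^2p-1$ the four variants of $p\in Q$. They lie in the $D$-dimensional space $Q+t^2Q$.

For each of the $4^D$ choices of variants, consider the set of all $(p_1,\dots,p_D,z,t)$ at which the chosen variants vanish. A cylindrical algebraic decomposition splits this set into finitely many semialgebraic cells whose nonempty fibers over $Q^D$ are connected (Basu et al. 2006, Chap. 5). Each cell has a semialgebraic section over its projection, and all of these objects are defined over $\mathbb Q$. Let the $\theta_k$ be the $z$-parts of the sections, extended by zero. Then every connected component of every fiber contains a point whose $z$-part is some $\theta_k(p_1,\dots,p_D)$.

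Now let the family and $z$ be given. Put $e_i:=p_i$ if $p_i(z)=0$, and $e_i:=\operatorname{sgn}(p_i(z))\,t^2p_i-1$ otherwise. Let $S\subseteq\mathbb R^{\rho+1}$ be the set on which the $e_i$ of the first kind vanish and those of the second kind are nonnegative. It is closed, and it contains $(z,t)$ for large $t$. All its points give the $p_i$ the required signs.

Choose a point of $S$ at which $I_0:=\{i:e_i=0\}$ is inclusion-maximal. Let $Y$ be the connected component of $\{e_i=0,\ i\in I_0\}$ that contains this point. By maximality, all other $e_i$ are positive on $Y\cap S$. Thus $Y\cap S$ is open and closed in $Y$, and so $Y\subseteq S$.

At most $D$ of the $e_i$ with $i\in I_0$ span all of them. After padding with zero variants, $Y$ is therefore a component of one of the fibers above. □

**Theorem 4.3** *Let $G$ be any network, with active cycle rank $\rho$. There are semialgebraic maps $z^j:\mathbb R^A\to\mathbb R^\rho$, $j\in J$, with $|J|\le c(\rho)|A|^{3(\rho+1)(\rho+2)}$ for a constant $c(\rho)$, such that a booking $b$ is feasible if and only if*
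$$\sup_{\ell,q,\pi}\Big\{\min_{j\in J}\ \max_{W\in\mathcal W}\ h_W\big(q+Cz^j(q)\big):\ \text{(UL)}\Big\}\le0.\tag{6}$$
*A solution of (UL) has a positive objective value exactly if its nomination is infeasible. For every fixed bound on $\rho$, this is a single-level reformulation.*

**Proof** For $\rho=0$, take $|J|=1$ and apply Lemma 4.1. For $\rho\ge1$, we use Lemma 4.2 twice.

Set $m_a:=0$ for pipes. First apply the lemma to the family $p_a(z):=q_a+(Cz)_a-m_a$, $a\in A$. This gives $K|A|^D$ points $y^i(q)$.

For each $i$, put $s_a:=\operatorname{sgn}p_a(y^i(q))$. In $h_W(q+Cz)$, replace $f(x)$ by $s_ax^2$ on each pipe, and replace $\chi_a$ by $\max\{s_a,0\}$ on each active element. The result is a polynomial $p_W^i\in Q$. It equals $h_W(q+Cz)$ wherever the $p_a$ have the signs $s_a$. Now apply the lemma to the family of all $p_a$ and all $p_W^i$, $W\in\mathcal W$. Let the $z^j(q)$ be the resulting points over all $i$. Their number is at most $K^2|A|^D(|A|+|\mathcal W|)^D$, which gives the stated bound.

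Suppose that $z$ satisfies (4). Some $y^i(q)$ gives the $p_a$ the same signs as $z$. For this $i$, some $z^j(q)$ gives all $p_a$ and $p_W^i$ the same signs as $z$. Then $z^j(q)$ satisfies (4) as well. By Lemma 4.1, $\ell$ is thus feasible if and only if the objective value in (6) is nonpositive.

Finally, fix $\rho$. Introduce variables for the coefficients of all polynomials above, the signs, the points $y^i$ and $z^j$, and the values of $f$ and $\chi_a$ at the flows $q+Cz^j$. The graph of each $\theta_k$ has a fixed quantifier-free description. So these polynomially many variables are uniquely determined from $q$ by quantifier-free conditions of polynomial size. Add (UL) and the condition $\bigwedge_j\bigvee_W h_W(q+Cz^j)>0$. This is the system required in Definition 2.5. □

For $\rho=0$, the graph $G^\circ$ is a tree and the minimum in (6) disappears. Exchanging the supremum and the maximum then yields Theorem 3.1. Note that Theorem 4.3 restricts neither the passive blocks nor the number of active elements.

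## 5 Longest-path reformulation and algorithms

Throughout this section, we assume $\rho=0$ and study Problem (2) for fixed $w_1\ne w_2$.

### 5.1 Removing the binary variables

A $w_1$–$w_2$ path traverses blocks $B_1,\dots,B_p$. It enters $B_i$ at $v_{i-1}$ and leaves it at $v_i$, where $v_0=w_1$ and $v_p=w_2$. If the arcs of these blocks are deleted, each remaining component contains exactly one of their nodes. Only the total load of this component matters in (2). We therefore contract the component and add up its capacities $b^+$ and $b^-$.

Call the members of the sequence $v_0,B_1,v_1,\dots,B_p,v_p$ *links*, numbered $1,\dots,n$. The link $v_i$ owns the node $v_i$. The link $B_i$ owns its nodes other than $v_{i-1}$ and $v_i$. Let $\beta_j^\pm$ be the sum of $b_u^\pm$ over the nodes owned by link $j$, and let $x_j$ be the total load of the first $j$ links. The vectors $x$ that arise from nominations are those with
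$$x_0=x_n=0,\qquad-\beta_j^-\le x_j-x_{j-1}\le\beta_j^+,\quad j=1,\dots,n.\tag{7}$$

For $-\beta_j^-\le x'-x\le\beta_j^+$, we define the contribution $F_j(x,x')$ of link $j$.

- For a node, it is zero.
- For a bridge $a$, we have $x'=x$. The contribution is $g_a^\to(x)$ or $g_a^\leftarrow(-x)$, according to the direction of traversal.
- Any other block $B_i$ is passive. Its contribution is the maximum of $\pi_{v_{i-1}}-\pi_{v_i}$ subject to (1a) and (1b) in $B_i$, with load $x$ at $v_{i-1}$, load $-x'$ at $v_i$, and loads in $[-b_u^-,b_u^+]$ elsewhere.

Given $x$, the loads owned by different links can be chosen independently. Hence
$$\phi_{w_1w_2}(b)=\max\Big\{\sum_{j=1}^nF_j(x_{j-1},x_j):\ (7)\Big\}.\tag{8}$$
Let $I$ be the set of links that are compressors traversed forward.

**Lemma 5.1** *Let $j\notin I$. If $(x,x')\le(y,y')$ and both pairs lie in the domain of $F_j$, then $F_j(x,x')\le F_j(y,y')$.*

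**Proof** For nodes and bridges, this follows from the definitions. For another block $B_i$, take optimal loads for $(x,x')$.

If $y'-y\ge x'-x$, raise the loads of the owned nodes within their bounds until they sum to $y'-y$. Use $y$ and $-y'$ at $v_{i-1}$ and $v_i$. No load outside $v_i$ has decreased, so Lemma 2.3 with reference node $v_i$ proves the claim.

Otherwise, lower the loads of the owned nodes until they sum to $y'-y$. Now no load outside $v_{i-1}$ has increased, and we use the reference node $v_{i-1}$. □

For $i\in I$, let $\mu_i$ be the threshold of the compressor, and put $\mu_0=\mu_n=0$. Define
$$d(i,j):=\begin{cases}\sum_{i<k\le j}\beta_k^+,&i\le j,\\ \sum_{j<k\le i}\beta_k^-,&i>j,\end{cases}\qquad X_j:=\big\{\mu_i+d(i,j):i\in I\cup\{0,n\}\big\}.$$

**Theorem 5.2** *Let $\rho=0$. The maximum in (8) is attained with $x_j\in X_j$ for all $j$. Hence $\phi_{w_1w_2}(b)$ is the length of a longest path in a layered acyclic graph with at most $|A_{\rm cm}|+2$ nodes per layer. Each arc length is an explicit rational number or the optimal value of a continuous problem on one passive block.*

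**Proof** Let $x$ satisfy (7). Put $S:=\{0,n\}\cup\{i\in I:x_i\le\mu_i\}$ and
$$\bar x_j:=\min_{i\in S}\big(\mu_i+d(i,j)\big)\in X_j.$$
For $i\in S$, (7) gives $x_j\le x_i+d(i,j)\le\mu_i+d(i,j)$. Thus $x\le\bar x$. We also have $\bar x_i\le\mu_i$ for $i\in S$, and in particular $\bar x_0=\bar x_n=0$. Each sequence $j\mapsto\mu_i+d(i,j)$ obeys the difference bounds in (7), and so does the minimum of such sequences. Hence $\bar x$ satisfies (7).

For $i\in I$, we have $\bar x_i>\mu_i$ exactly if $x_i>\mu_i$. These links thus keep their contributions. By Lemma 5.1, no other contribution decreases. This proves the first claim.

For the graph, take the layers $\{0\},X_1,\dots,X_{n-1},\{0\}$. Join $x$ in layer $j-1$ to $x'$ in layer $j$ by an arc of length $F_j(x,x')$ whenever this value is defined. □

### 5.2 Polynomial-time algorithms

Labbé et al. (2021) solve the case of one passive cycle by reducing it to a polynomial system of fixed dimension. The next lemma gives such a reduction for every fixed cycle rank.

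**Lemma 5.3** *Let link $j$ be a passive block of cycle rank $r\ge1$, and let $x,x'$ be rational. In polynomial time, one can write $F_j(x,x')$ as the maximum of a linear function of at most $8r$ variables, subject to a Boolean combination of constraints of degree at most two.*

**Proof** Mark the two terminals and all nodes of degree at least three in the block. All degrees are at least two and $\sum_u(\deg u-2)=2r-2$. So at most $2r$ nodes are marked. They split the block into at most $3r-1$ paths.

Consider such a path with coefficients $\Lambda_1,\dots,\Lambda_k$ and flows $y_1,\dots,y_k$, measured in the direction of the path. Its interior nodes impose $-b_i^-\le y_{i+1}-y_i\le b_i^+$. Fix $y_1=\alpha$ and $y_k=\omega$. The resulting polytope is nonempty exactly if $-\sum_ib_i^-\le\omega-\alpha\le\sum_ib_i^+$. It then has the greatest and least elements
$$\bar y_i=\min\Big\{\alpha+\sum_{l<i}b_l^+,\ \omega+\sum_{l\ge i}b_l^-\Big\},\qquad\underline y_i=\max\Big\{\alpha-\sum_{l<i}b_l^-,\ \omega-\sum_{l\ge i}b_l^+\Big\}.$$
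The potential drop along the path is continuous and increasing in $y$. It therefore takes exactly the values in
$$\Big[\sum_i\Lambda_if(\underline y_i),\ \sum_i\Lambda_if(\bar y_i)\Big].\tag{9}$$
Both endpoints are polynomials of degree at most two in $(\alpha,\omega)$ on each face of an arrangement of $O(k)$ lines. There are $O(k^2)$ faces, and they can be listed in polynomial time.

Keep $\alpha$ and $\omega$ for each path and the potential of each marked node. These are at most $8r$ variables. Impose the bounds on $\omega-\alpha$, Condition (9) for each path, and the linear load conditions at the marked nodes. Different paths share no interior node, so this describes exactly the projection of the feasible set. □

**Theorem 5.4** *Fix $r$, and consider networks with $\rho=0$ and any number of active elements.*

1. *If the network has cycle rank at most $r$, the feasibility of a booking can be decided in polynomial time.*
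2. *If each block has cycle rank at most $r$, all values $\phi_{w_1w_2}(b)$ can be computed up to an additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof** In a fixed number of variables, the solvability of a Boolean combination of rational polynomial constraints of fixed degree can be decided in polynomial time (Basu et al. 2006, Chap. 13).

For the first part, we check each inequality of Theorem 3.1 using Theorem 5.2. At most $r$ links contain a cycle. Enumerate the at most $(|A_{\rm cm}|+2)^{2r}$ choices of arcs of the layered graph for these links. All other arc lengths are rational. A longest-path computation thus either rules out the choice or returns the best total contribution $c\in\mathbb Q$ of the other links. It remains to test whether the contributions of the links with cycles can sum to more than $\pi_{w_1}^+-\pi_{w_2}^--c$. By Lemma 5.3, this is a system in at most $8r$ variables.

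For the second part, note that passive flows are acyclic. Hence each flow in the problem defining $F_j(x,x')$ is bounded by $|x|+|x'|+\beta_j^++\beta_j^-$. This gives a bound of polynomial encoding length on $|F_j(x,x')|$. Bisection with Lemma 5.3 determines every arc length up to $\varepsilon/n$. A longest path for these lengths has error at most $\varepsilon$. □

## 6 Limits of algorithms and single-level reformulations

In this section, nodes are inner nodes unless stated otherwise. If no potential bounds are given for a node, they are chosen so wide that they never bind.

### 6.1 One cycle and cactus networks

Our first two reductions use the switch of Sect. 3. Subset-sum reductions for single-stage problems with controllable arcs are known; see Lehmann et al. (2015) and Gross et al. (2019). We begin by showing that Theorem 5.4 needs $\rho=0$, unless P = NP.

**Theorem 6.1** *Deciding the feasibility of a booking is coNP-hard for networks with exactly one cycle.*

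**Proof** Let positive integers $c_1,\dots,c_n,T$ be an instance of Subset Sum. Put $E:=n^2\sum_ic_i$ and $\gamma:=2T+E$. We build a path of $n$ sections. Section $i$ leads from an entry $s_i$ to an exit $t_i$, both with capacity $1$, through three arcs in series:

- a pipe with coefficient $c_i$,
- a control valve with threshold $0$ and range $c_i$,
- a control valve with threshold $1$ and range $\gamma+1$.

Join $t_i$ to $s_{i+1}$ by a control valve of range zero. Add a node with fixed potential $0$ and a $(\gamma,\gamma+1)$-switch from this node to $s_1$. Finally, require $\pi_{t_n}\in[\frac12-T,E]$.

A nomination determines the flow $x_i\in[-n,n]$ in section $i$, and every $x\in\{0,1\}^n$ occurs. Let $P:=\sum_ic_if(x_i)\in[-E,E]$. Let $S$ be the total range of the valves whose thresholds are exceeded. By (3), the attainable values of $\pi_{t_n}$ form the set
$$[-P-S,\,-P]\ \cup\ (\gamma-P-S,\ \gamma+1-P].$$
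Since $-P\le E$ and $\gamma+1-P>0$, the nomination is infeasible if and only if
$$P>T-\tfrac12\qquad\text{and}\qquad P+S\le2T.\tag{10}$$

The incidence vector of a subset with sum $T$ gives $P=S=T$, so it satisfies (10). Conversely, assume (10). If some $x_i$ exceeded $1$, we would have $P+S\ge-E+\gamma+1>2T$. Hence $x_i\le1$ for all $i$, and $P\le S=\sum_{i:x_i>0}c_i$. Therefore $T-\frac12<P\le S\le2T-P<T+\frac12$, which forces $S=T$. □

Next, Theorem 4.3 bounds the total cycle rank of the active blocks. A bound for each block is not sufficient, unless $\Pi_2^p\subseteq\forall\mathbb R$. Recall that a *cactus* is a connected graph whose blocks are bridges or cycles.

**Theorem 6.2** *Deciding the feasibility of a booking is $\Pi_2^p$-hard for cactus networks with one entry and one exit.*

**Proof** Given positive integers $c_1,\dots,c_n$ and $T<T'$, it is $\Pi_2^p$-hard to decide whether every integer in $[T,T']$ is a subset sum of the $c_i$. This is the complement of the problem Subset-Sum-Interval of Eggermont and Woeginger (2013).

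Join an entry with fixed potential $0$ to an exit $v_0$, both with capacity $1$, by a pipe with coefficient $T'-T$. For $i=1,\dots,n$, add a $(c_i-\frac1{4n},c_i)$-switch from $v_{i-1}$ to a new node $v_i$. Require $|\pi_{v_n}-T|\le\frac12$.

The drop $\tau$ on the first pipe ranges over $[0,T'-T]$. By (3), the nomination is feasible if and only if there are $\Delta_i\in\{0\}\cup(c_i-\frac1{4n},c_i]$ with $|\sum_i\Delta_i-(T+\tau)|\le\frac12$. If all integers in $[T,T']$ are subset sums, use one nearest to $T+\tau$. Otherwise, choose $\tau$ such that $T+\tau$ is an integer but not a subset sum. Every attainable value of $\sum_i\Delta_i$ is within $\frac14$ of a subset sum, so this nomination is infeasible. □

### 6.2 General networks

**Theorem 6.3** *Deciding the feasibility of a booking is $\forall\exists\mathbb R$-complete. Hardness holds even with one entry, no control valves, and all thresholds equal to zero.*

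**Proof** Membership follows from Definition 2.2. For hardness, we start from sentences
$$\forall x\in[0,1]^n\ \exists y\in[0,1]^k:\ \mathcal F(x,y),\tag{11}$$
where $\mathcal F$ is built with $\wedge$ and $\vee$ from weak inequalities between arithmetic terms. Deciding (11) is $\forall\exists\mathbb R$-hard. Indeed, up to rescaling, the negations are the strict $\exists\forall$-sentences over closed cubes, which are $\exists\forall\mathbb R$-hard by Corollary 1.3 of Schaefer and Štefankovič (2024).

*Step 1: a normal form.* Using minima and maxima, write $\mathcal F$ as one inequality, and introduce a variable for each subterm. On the cube, all values are at most exponential in the length of $\mathcal F$. Products are expressed by $4uv=(u+v)^2-(u-v)^2$. Maxima and minima equal $(u+v\pm w)/2$ with $w\ge0$ and $w^2=(u-v)^2$. This leaves linear equations, variable bounds, and equations $v=u^2$.

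By the identity $u^2=(u+c)^2-2cu-c^2$ for a large constant $c$, we may assume that $u\ge1$ in the intended solutions. Following Abrahamsen et al. (2022), we express squares by reciprocals and replace $v=u^2$ by
$$uu'=1,\qquad(u+1)u''=1,\qquad(v+u)(u'-u'')=1.$$
Each of these equations has the form $\alpha\beta=1$, with $\alpha\ge1\ge\beta>0$ in the intended solutions. We replace it by
$$\xi=\alpha+\beta\ge0,\qquad\xi'=\beta-\alpha\le0,\qquad f(\xi)+f(\xi')=4.$$
In each replacement, the new constraints imply the old one, and the intended solutions extend. Finally, add a variable fixed to $1$ and a negated copy of each variable.

We obtain variables $\xi_i$ restricted to intervals $I_i\subseteq[-B,B]$, where the integer $B$ has polynomial encoding length. The constraints are equations $\sum_ic_i\xi_i=0$ with positive integer coefficients and equations $f(\xi_i)+f(\xi_j)=4$. For $x\in[0,1]^n$, the system has a solution with $(\xi_1,\dots,\xi_n)=x$ if and only if a suitable $y$ exists in (11).

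*Step 2: the network.* Create a node $u_i$ with potential interval $f(I_i)$ for each variable, and read $\xi_i=\psi(\pi_{u_i})$. Add the following nodes.

- For $\sum_ic_i\xi_i=0$, add a node with fixed potential $0$ and pipes with coefficients $c_i^{-2}$ from the nodes $u_i$ involved.
- For $f(\xi_i)+f(\xi_j)=4$, add a node with fixed potential $2$ and pipes with coefficient $1$ from $u_i$ and $u_j$.
- For $i\le n$, add an exit with capacity $1$ and fixed potential $0$, and a pipe with coefficient $1$ from $u_i$.

At the first two kinds of nodes, flow conservation is equivalent to the respective equation. At an exit, it says that $\xi_i$ equals the withdrawal $x_i$. Each of these pipes carries at most $(B+2)\Lambda_a^{-1/2}$. Let the integer $H$ exceed the sum of these bounds.

Add an entry $s$ with capacity $n$ and fixed potential $-B^2-1$. For each $i$, add a compressor $(s,u_i)$ with threshold $0$ and range $2B^2+1$, and a pipe $(u_i,s)$ with coefficient $H^{-2}$.

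The nominations correspond to the vectors $x\in[0,1]^n$, and a solution of (1) solves the system of Step 1. Conversely, a solution of that system defines all potentials and pipe flows. The pipe $(u_i,s)$ carries at least $H$. Conservation at $u_i$ thus gives the compressor a positive flow, and its control $\pi_{u_i}+B^2+1$ lies within its range. Conservation at $s$ follows from balance. So the booking is feasible if and only if (11) holds. □

### 6.3 A single active element

We finally show that one active element on a cycle already makes the problem $\Pi_2^p$-hard. The idea is that one real control can encode a truth assignment, which a cascade of pipes then decodes.

We reduce from sentences
$$\forall X\in\{0,1\}^n\ \exists Y\in\{0,1\}^n:\ \mathcal F(X,Y),\tag{12}$$
where $\mathcal F$ is a conjunction of $M\ge1$ clauses, each on at most three distinct variables. Deciding (12) is $\Pi_2^p$-complete (Stockmeyer 1976).

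**Lemma 6.4** *One can compute in polynomial time linear forms $\lambda_1,\dots,\lambda_{k+1}$ with coefficients in $\frac12\mathbb Z$ such that the recursion*
$$a_j:=\lambda_j(1,x,y,a_1^2,\dots,a_{j-1}^2),\qquad\Gamma(x,y):=a_{k+1},$$
*has the following properties.*

1. *On $[0,1]^2$, we have $|a_j|\le1$ for $j\le k$, and $\Gamma\le M$.*
2. *If (12) is true, every $x\in[0,1]$ admits a $y\in[0,\frac12]$ with $\Gamma(x,y)\le\frac18$.*
3. *If (12) is false, some $x\in[0,1]$ satisfies $\Gamma(x,y)\ge\frac78$ for all $y\in[0,1]$.*

**Proof** For $X,Y\in[0,1]^n$, give the negation of a variable $u$ the value $1-u$. For each clause, multiply the values of its negated literals, and let $U(X,Y)$ be the sum of these products. The function $U$ is multilinear and counts the violated clauses at Boolean points. Put
$$\Phi(X,Y):=U(X,Y)-2M\sum_iX_i(1-X_i).$$
The partial derivatives of $U$ are at most $M$ in absolute value. Hence $\Phi$ is $4Mn$-Lipschitz in the maximum norm. Also, $\Phi\le M$.

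Rounding $X_i$ changes it by at most $2X_i(1-X_i)$. So if (12) is true, every $X\in[0,1]^n$ admits a $Y$ with $\Phi(X,Y)\le0$. If (12) is false, some Boolean $X$ has $\Phi(X,Y)\ge1$ for all Boolean $Y$. By multilinearity, this extends to all $Y\in[0,1]^n$.

We now use the logistic map $L(u)=1-(2u-1)^2$ and its classical relation to angle doubling. Let $S(\theta):=\sin^2(\theta\cdot180^\circ)$. This function is $1$-periodic and $4$-Lipschitz, maps $[0,1)$ onto $[0,1]$, and satisfies $L(S(\theta))=S(2\theta)$. Choose the least $p$ with $2^p\ge128Mn$, and define by iteration
$$\zeta(x):=\big(L^p(x),L^{2p}(x),\dots,L^{np}(x)\big).$$
Given $\theta_1,\dots,\theta_n\in[0,1)$, let the binary digits of $\theta\in[0,1)$ be $p$ zeros followed by the first $p$ digits of each $\theta_i$ in turn. Then $x=S(\theta)\le\frac12$ and $|\zeta_i(x)-S(\theta_i)|\le4\cdot2^{-p}$. Thus, every point of $[0,1]^n$ is within $1/(32Mn)$ of $\zeta([0,\frac12])$. It follows that $\Gamma(x,y):=\Phi(\zeta(x),\zeta(y))$ has Properties 2 and 3.

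Evaluating $\Gamma$ requires integer linear combinations and polynomially many applications of $L$ and of $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, with $u,v\in[0,1]$. This gives the forms and Property 1. □

We start the network with four *base nodes* $s,w,e_0,e_1$. A *cascade* adds nodes $v_1,\dots,v_J$ in this order. Each $v_j$ is joined to two or three earlier nodes by its *own* pipes, which have rational nominal coefficients $\Lambda'_a>0$.

For $\xi_0,\xi_1,\Delta\in[0,1]$, we define *ideal potentials* $\hat\pi$. Put $\hat\pi_w=0$ and $\hat\pi_{e_i}=-\xi_i^2$. Put $\hat\pi_s=-\Delta$ if the active element is to be a compressor, and $\hat\pi_s=\Delta$ if it is to be a control valve. Then let $\hat\pi_{v_j}$ be the unique value at which the flows on the own pipes of $v_j$ sum to zero. Later nodes are ignored in this balance. Write $R:=\xi_0^2+\xi_1^2$.

**Lemma 6.5** *One can compute in polynomial time a cascade, two of its nodes $u,u'$, and a rational $\varepsilon\in(0,1]$ such that, whenever $R>0$ and $\Delta\le R$,*
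$$\Big|\hat\pi_u-\hat\pi_{u'}-\varepsilon R\,\Gamma\big(\xi_1^2/R,\ \Delta/R\big)\Big|\le\frac{\varepsilon R}{16}.$$

**Proof** *Step 1: two kinds of nodes.* Consider a node with two own pipes, with nominal coefficients $\Lambda'_1,\Lambda'_2$, to nodes with potentials $\alpha_1,\alpha_2$. Its ideal potential is $(\Lambda'_2\alpha_1+\Lambda'_1\alpha_2)/(\Lambda'_1+\Lambda'_2)$. So $N-1$ new nodes realize any convex combination of $N$ ideal potentials with positive rational weights.

A *gate* has three own pipes with nominal coefficients $1,1,\frac14$. Suppose that they lead to nodes with potentials $o+a$, $o-a$, and $o+c$, where $c>0$ and $|a|\le2c/3$. Then the ideal potential of the gate is $o+p$ with
$$p=\tfrac14\Big(3c-\sqrt{c^2-2a^2}\Big).\tag{13}$$
Indeed, $p\in[c/2,2c/3]$ and $a^2=4(2p-c)(c-p)$. Hence $p^2-a^2=(2c-3p)^2$. This gives $\sqrt{p-a}+\sqrt{p+a}=2\sqrt{c-p}$, which is the required balance.

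*Step 2: approximate squares.* Let the integer $\Omega\ge1$ bound the sum of the absolute coefficients of each $\lambda_j$. Put
$$h:=\frac1{16(4\Omega)^{k+1}},\qquad\sigma(a):=\frac{1-\sqrt{1-2h^2a^2}}{h^2}.$$
For $|a|\le2$, we have $0\le\sigma(a)-a^2\le2h^2a^4\le32h^2$.

Let $(x,y)\in[0,1]^2$, and let $\tilde a_j$ be the values of the recursion in Lemma 6.4 with $\sigma$ in place of squaring. Put $\delta_0:=0$ and $\delta_j:=\max_{i\le j}|\sigma(\tilde a_i)-a_i^2|$. Then $|\tilde a_j-a_j|\le\Omega\delta_{j-1}$. For $j\le k$, as long as this bound is at most $1$, we get $|\tilde a_j|\le2$ and $\delta_j\le3\Omega\delta_{j-1}+32h^2$. Induction gives $\delta_j\le32h^2(4\Omega)^j$ and $\Omega\delta_j\le\frac1{16}$. In particular, $|\tilde a_{k+1}-\Gamma(x,y)|\le\frac1{16}$.

*Step 3: wiring.* Call base nodes and gates *primary*. A *signal* is a linear form in the ideal potentials of the primary nodes whose coefficients are integers with sum zero. With $x=\xi_1^2/R$ and $y=\Delta/R$, we have the signals
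$$R=2\hat\pi_w-\hat\pi_{e_0}-\hat\pi_{e_1},\qquad Rx=\hat\pi_w-\hat\pi_{e_1},\qquad Ry=\pm(\hat\pi_w-\hat\pi_s).$$
Suppose that $R\sigma(\tilde a_i)$ is given by a signal for all $i<j$. Then so is $2R\tilde a_j$. Let $N$ be the current number of primary nodes and $o$ their mean ideal potential. Let $\kappa$ be one plus the largest absolute coefficient in the signals $R$ and $2R\tilde a_j$.

For $j\le k$, the values $o\pm hR\tilde a_j/(N\kappa)$ and $o+R/(N\kappa)$ are convex combinations of the primary potentials with positive rational weights. Realize them by Step 1 and attach a gate $v$. Since $|h\tilde a_j|\le2/3$, Formula (13) applies and yields
$$R\sigma(\tilde a_j)=h^{-2}\big(4\kappa N(\hat\pi_v-o)-2R\big).$$
This is again a signal. For $j=k+1$, put $\varepsilon:=1/(N\kappa)$, and realize $o+\varepsilon R\tilde a_{k+1}$ and $o$ at nodes $u$ and $u'$. Step 2 gives the claimed estimate.

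The construction does not depend on $\xi$ or $\Delta$. Each step adds $O(k)$ nodes and increases the largest signal coefficient by a factor of $O(k\Omega h^{-2})$. All numbers thus have polynomial encoding length. □

In an actual network, later nodes draw flow from earlier ones. Rapidly increasing pipe coefficients make this effect small enough.

**Theorem 6.6** *Deciding the feasibility of a booking is $\Pi_2^p$-hard for networks with one entry, two exits, and exactly one active element. This holds both for a compressor and for a control valve, with threshold zero.*

**Proof** Take the cascade of Lemma 6.5. Let $s$ be an entry with capacity $2$, and let $e_0,e_1$ be exits with capacity $1$ and withdrawals $\xi_0,\xi_1$. Add the active element $(s,w)$ with threshold $0$ and range $1$, and pipes $(w,e_0)$ and $(w,e_1)$ with coefficient $1$.

Choose an integer $c$ of polynomial encoding length with $1/c\le(\Lambda'_a)^{-1/2}\le c$ for all nominal coefficients. Put
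$$\Theta:=6cJ,\qquad\eta:=\frac{\varepsilon}{16M\Theta^2}.$$
The own pipes of $v_j$ receive the coefficients $\Lambda_a:=\Lambda'_a\eta^{-2j}$. The potential intervals are $\{0\}$ at $u'$, $[-2,\varepsilon/2]$ at $u$, and $[-2,2]$ elsewhere. The instance has polynomial size.

*Step 1: the physical state.* Fix $\xi_0,\xi_1,\Delta\in[0,1]$, and ignore (1d) and (1e). Normalize $\pi_w=0$, so that $\pi_s=\hat\pi_s$. Conservation at the remaining nodes is the optimality condition for minimizing
$$\sum_{a=(v,v')\in A_{\rm pipe}}\tfrac23\Lambda_a^{-1/2}|\pi_v-\pi_{v'}|^{3/2}+\xi_0\pi_{e_0}+\xi_1\pi_{e_1}.$$
This function is strictly convex and coercive in the remaining potentials. Conservation at $s$ then determines the flow on $(s,w)$, and conservation at $w$ follows from balance. So (1a)–(1c) have a unique normalized solution.

All its potentials lie in $[-1,1]$. If the maximum exceeded $1$, the nodes attaining it would have a positive net outflow without containing the entry. If the minimum were below $-1$, the nodes attaining it would have a positive net inflow and thus contain an exit. This exit would have no outflow on any pipe and would receive more than $1$ from $w$, which is impossible.

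Consequently, the solution can be shifted to satisfy (1e) if and only if
$$\pi_u-\pi_{u'}\le\varepsilon/2.\tag{14}$$

*Step 2: comparison with the ideal potentials.* An own pipe of $v_j$ carries at most $2c\eta^j$. Hence the own pipes of $v_{j+1},\dots,v_J$ together carry at most $\Theta\eta^{j+1}$. For $j=0$, conservation at $s$, $e_0$, and $e_1$ gives
$$q_{(s,w)}\ge\xi_0+\xi_1-\Theta\eta,\qquad|\pi_{e_i}-\hat\pi_{e_i}|\le2\Theta\eta.\tag{15}$$
Conservation at $v_j$, divided by $\eta^j$, gives
$$\Big|\sum_a(\Lambda'_a)^{-1/2}\,\psi(\pi_{v(a)}-\pi_{v_j})\Big|\le\Theta\eta.$$
Here, $a$ runs over the own pipes of $v_j$, and $v(a)$ is the other end of $a$.

On $[-2,2]$, the function $\psi$ has slope at least $\frac13$. So $\pi_{v_j}$ is within $3c\Theta\eta$ of the value that makes this sum zero. That value is nondecreasing in the $\pi_{v(a)}$ and commutes with a common shift. It is therefore $1$-Lipschitz in the maximum norm. Induction over $j$ gives
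$$\|\pi-\hat\pi\|_\infty\le(2+3cJ)\Theta\eta\le\Theta^2\eta\le\varepsilon/16.\tag{16}$$

*Step 3: correctness.* Suppose that (12) is true, and consider any nomination. We choose an admissible control with $\hat\pi_u-\hat\pi_{u'}\le3\varepsilon/8$. By (16), this implies (14).

- If $R=0$, take $\Delta=0$. All ideal potentials vanish.
- If $0<R\le1/(8M)$, take $\Delta=0$. Lemma 6.5 and $\Gamma\le M$ give $\hat\pi_u-\hat\pi_{u'}\le2M\varepsilon R\le\varepsilon/4$.
- If $R>1/(8M)$, then $\xi_0+\xi_1\ge R>\Theta\eta$. By (15), every $\Delta\in[0,1]$ satisfies (1d). Choose $y$ for $x=\xi_1^2/R$ by Lemma 6.4, and put $\Delta=yR\le1$. Then $\hat\pi_u-\hat\pi_{u'}\le2\varepsilon(\frac18+\frac1{16})=3\varepsilon/8$.

So the booking is feasible.

Suppose now that (12) is false. Take $x$ from Property 3 of Lemma 6.4, and nominate $\xi_1=\sqrt x$ and $\xi_0=\sqrt{1-x}$. Then $R=1$. For every $\Delta\in[0,1]$, Lemma 6.5 and (16) give
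$$\pi_u-\pi_{u'}\ge\varepsilon\big(\tfrac78-\tfrac1{16}-\tfrac18\big)>\varepsilon/2.$$
This violates (14), so the booking is infeasible. □

Together with Definition 2.5, the last three theorems give the following limits for Theorem 4.3.

**Corollary 6.7** *The class of all networks has a single-level reformulation if and only if $\forall\exists\mathbb R=\forall\mathbb R$. Unless $\Pi_2^p\subseteq\forall\mathbb R$, there is none for cactus networks and none for networks with a single active element.*

## 7 Conclusion

Active elements on cycles do not by themselves rule out a single-level characterization of feasible bookings. One of polynomial size exists whenever the active cycle rank is bounded. Under the assumption $\Pi_2^p\not\subseteq\forall\mathbb R$, this parameter can be replaced neither by the number of active elements nor by the largest cycle rank of a block. If no active element lies on a cycle, the binary variables of Plein et al. (2022) are unnecessary, and networks of bounded cycle rank can be treated in polynomial time.

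Our results are theoretical. The reformulation (6) grows quickly with $\rho$, and smaller versions for $\rho=1$ or $\rho=2$ would be needed for computations. For $\rho=0$ and unboundedly many blocks of bounded rank, Theorem 5.4 gives arbitrary precision but no exact decision, which would require comparing a long sum of algebraic numbers with a rational bound. It also remains open whether Theorem 6.6 holds for polynomially bounded data.

## References

Abrahamsen M, Adamaszek A, Miltzow T (2022) The art gallery problem is ∃ℝ-complete. J ACM 69(1)

Aßmann D, Liers F, Stingl M (2019) Decomposable robust two-stage optimization: an application to gas network operations under uncertainty. Networks 74(1):40–61

Basu S (1999) New results on quantifier elimination over real closed fields and applications to constraint databases. J ACM 46(4):537–555

Basu S, Pollack R, Roy M-F (2006) Algorithms in real algebraic geometry, 2nd edn. Springer, Berlin

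Collins M, Cooper L, Helgason R, Kennington J, LeBlanc L (1978) Solving the pipe network analysis problem using optimization techniques. Manag Sci 24(7):747–760

Eggermont CEJ, Woeginger GJ (2013) Motion planning with pulley, rope, and baskets. Theory Comput Syst 53:569–582

Gotzes C, Heitsch H, Henrion R, Schultz R (2016) On the quantification of nomination feasibility in stationary gas networks with random load. Math Methods Oper Res 84:427–457

Gross M, Pfetsch ME, Schewe L, Schmidt M, Skutella M (2019) Algorithmic results for potential-based flows: easy and hard cases. Networks 73(3):306–324

Labbé M, Plein F, Schmidt M (2020) Bookings in the European gas market: characterisation of feasibility and computational complexity results. Optim Eng 21(1):305–334

Labbé M, Plein F, Schmidt M, Thürauf J (2021) Deciding feasibility of a booking in the European gas market on a cycle is in P for the case of passive networks. Networks. https://doi.org/10.1002/net.22003

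Lehmann K, Grastien A, Van Hentenryck P (2015) The complexity of switching and FACTS maximum-potential-flow problems. arXiv:1507.04820

Maugis JJ (1977) Étude de réseaux de transport et de distribution de fluide. RAIRO Oper Res 11(2):243–248

Plein F, Thürauf J, Labbé M, Schmidt M (2022) A bilevel optimization approach to decide the feasibility of bookings in the European gas market. Math Methods Oper Res 95(3):409–449

Robinius M, Schewe L, Schmidt M, Stolten D, Thürauf J, Welder L (2019) Robust optimal discrete arc sizing for tree-shaped potential networks. Comput Optim Appl 73(3):791–819

Schaefer M, Štefankovič D (2024) Beyond the existential theory of the reals. Theory Comput Syst 68. Numbering as in arXiv:2210.00571

Stockmeyer LJ (1976) The polynomial-time hierarchy. Theor Comput Sci 3(1):1–22

Thürauf J (2022) Deciding the feasibility of a booking in the European gas market is coNP-hard. Ann Oper Res 318:591–618

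Thürauf J, Grübel J, Schmidt M (2024) Adjustable robust nonlinear network design without controllable elements under load scenario uncertainties. arXiv:2405.17867

Vuffray M, Misra S, Chertkov M (2015) Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: general analysis and application to natural gas flows. arXiv:1504.00910
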